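# The Minimax Rate of Bilevel Local Regret with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic online nonconvex–strongly convex bilevel optimization with a constraint set and a convex regularizer. Bohne, Rosenberg, Kazantsev and Polak bound the bilevel local regret over $T$ rounds with window $w$ by $O(T/w+V_{1,T}+\kappa_g^2H_{2,T})$, where $V_{1,T}$ and $H_{2,T}$ measure outer and inner drift. We determine the minimax value of this regret under their assumptions. For learners that evaluate $B$ hypergradients per round, and for $T\ge 3w$ and $V_{1,T}\le V$, it is

$$\Theta\left(\min\left\{\frac{T}{Bw^2},\ w(1+V)\right\}+\frac{\min\{T,\ 1+wV\}}{w^2}\right).$$

In particular, one hypergradient per round gives regret $O(T/w^2)$ under arbitrary drift. Our algorithm does not need to know the drift, and its guarantee holds for all strongly convex Bregman geometries at once. The lower bound covers randomized learners. It shows that even a time-invariant objective can force regret $\Omega(w)$.

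## 1 Introduction

In online bilevel optimization (OBO), a learner commits to $\lambda_t\in\mathcal X\subset\mathbb R^{d_1}$ in round $t$ and then receives information about the problem

$$\min_{\lambda\in\mathcal X}\ F_t(\lambda)+h(\lambda),\qquad F_t(\lambda):=f_t(\lambda,\widehat\beta_t(\lambda)),\qquad \widehat\beta_t(\lambda):=\arg\min_{\beta\in\mathbb R^{d_2}}g_t(\lambda,\beta).$$

The outer objective $f_t$ may be nonconvex, $g_t$ is strongly convex in $\beta$, and $h$ is convex. Applications include hyperparameter tuning and meta-learning on data streams.

Bohne et al. [1] measure performance by a Bregman gradient mapping applied to the average of the last $w$ hypergradients, each taken at the decision of its own round. Their algorithm OBBO has regret $O(T/w+V_{1,T}+\kappa_g^2H_{2,T})$ [1, Theorem 5.2]. Jia, Wang and Chen [4] later obtained the optimal rate $1+V_{1,T}$ for $w=1$ in the Euclidean case with $h=0$. For longer windows they study a different regret. To our knowledge, the bound of [1] has remained the best one for its regret when $w$ is large.

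This leaves three questions: (i) whether $T/w$ is the right order; (ii) whether sublinear regret requires sublinear drift; and (iii) what lower bounds hold, which [1] poses as an open problem.

We answer all three. We give a leader-based online bilevel optimizer (LOBO) whose regret with one hypergradient per round is $O(\min\{T/w^2,\ w(1+V_{1,T})\})$. This is smaller than the bound of [1] by a factor of at least order $w$, and it is sublinear whenever $w\to\infty$. We then quantify the benefit of $B$ hypergradients per round and prove a lower bound that matches in $T$, $w$, $B$ and $V_{1,T}$.

## 2 Related Work

Local regret was introduced by Hazan, Singh and Zhang [8] and extended to composite losses in [9]. These works reach $O(T/w^2)$ by re-evaluating all losses in the window at the current decision. Aydore, Zhu and Foster [10] proposed averaging gradients at past decisions, which is the convention used here. Hallak [11] shows that windowed regret need not control dynamic regret. Our leader step is a windowed form of linearized follow-the-leader, or dual averaging [12], and it uses the latest loss as a prediction of the next, as in [13]. Our switching rule is a rent-or-buy argument.

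From offline optimization we take the hypergradient estimator of [15] and the gradient mapping of [16]. Our damped steps are analyzed in the manner of incremental aggregated gradient methods [14]. Our lower bound uses a variant of the chain function of Carmon et al. [17], randomly hidden as in that work, and smooth gates similar to those of [18]. Its new component is a clock driven by the gradients that leave the window. Slow trajectories of fictitious play in potential games [19] are related in spirit, but they concern one fixed dynamic.

OBO began with OAGD [2] and SOBOW [3]. Later work treats stochastic regret without windows [6], fully first-order methods [5] and functional inner problems [7]. We borrow from [4] the adaptive stopping rule for the inner loop, which removes $H_{2,T}$ from the regret. That paper also proves a tight $T/W^2$ rate, where $W\le w$ is the total window weight, using $O(wWT)$ gradient queries. Its regret averages the functions $f_t$ and $g_t$ and evaluates the result at the current decision, so its bounds do not apply to the regret of [1].

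## 3 Preliminaries

### 3.1 Notations and Assumptions

Norms are Euclidean. We use the deterministic assumptions of [1].

**Assumption A.** On $\mathcal X\times\mathbb R^{d_2}$, the maps $f_t$, $\nabla f_t$ and $\nabla g_t$ are Lipschitz with constants $\ell_{f,0}$, $\ell_{f,1}$ and $\ell_{g,1}$. The maps $\nabla^2_{\lambda\beta}g_t$ and $\nabla^2_{\beta\beta}g_t$ are $\ell_{g,2}$-Lipschitz.

**Assumption B.** Each $g_t(\lambda,\cdot)$ is $\mu_g$-strongly convex. We put $\kappa_g=\ell_{g,1}/\mu_g$.

**Assumption C.** The set $\mathcal X$ is compact and convex with diameter $S$, and $h:\mathbb R^{d_1}\to\mathbb R$ is convex.

**Assumption D.** $|F_t|\le Q$ on $\mathcal X$.

**Assumption E.** Each distance generating function $\phi_t$ is continuously differentiable and $\rho$-strongly convex.

By Lemma A.1, $\|\nabla F_t\|\le G:=\ell_{f,0}(1+\kappa_g)$ and $\nabla F_t$ is $L$-Lipschitz with $L=O(\kappa_g^3)$. Put $\Lambda=G^2+LQ$. Let $\psi$ equal $h$ on $\mathcal X$ and $+\infty$ elsewhere.

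### 3.2 Bregman Proximal Gradient

Let $\mathcal D_\phi(u,\lambda)=\phi(u)-\phi(\lambda)-\langle\nabla\phi(\lambda),u-\lambda\rangle$. For $\alpha>0$, the gradient mapping in round $t$ is

$$\mathcal G_{\mathcal X}(\lambda,q,\alpha)=\frac{\lambda-\lambda^+}{\alpha},\qquad \lambda^+=\arg\min_u\Big\{\langle q,u\rangle+\psi(u)+\tfrac1\alpha\mathcal D_{\phi_t}(u,\lambda)\Big\}.$$

### 3.3 Bilevel Local Regret

With $F_t=0$ for $t\le0$, the regret of [1] is

$$BLR_w(T)=\sum_{t=1}^T\|\mathcal G_t\|^2,\qquad \mathcal G_t:=\mathcal G_{\mathcal X}\Big(\lambda_t,\ \frac1w\sum_{i=0}^{w-1}\nabla F_{t-i}(\lambda_{t-i}),\ \alpha\Big).$$

Writing $v_t=\sup_{\mathcal X}|F_{t+1}-F_t|$, the drift measures are

$$V_{1,T}=\sum_{t=1}^Tv_t,\qquad H_{2,T}=\sum_{t=2}^T\sup_{\lambda\in\mathcal X}\|\widehat\beta_t(\lambda)-\widehat\beta_{t-1}(\lambda)\|^2.$$

A *$B$-query learner* knows $\mathcal X$, $h$, $T$, $w$ and the problem constants, and it may randomize. After playing $\lambda_t$, it adaptively selects at most $B$ points $\lambda\in\mathcal X$. For each of them it may evaluate $f_t$, $\nabla f_t$, $g_t$, $\nabla g_t$ and the second derivatives in Assumption A at $(\lambda,\beta)$, for any number of $\beta$. OBBO and SOBOW are 1-query learners.

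## 4 Leader-Based Online Bilevel Optimizer (LOBO)

Set $r=G$ if $B=1$, and $r=\min\{G,8\sqrt{LQ/B}\}$ otherwise. Let

$$\varepsilon=\frac r{5T},\qquad N=\Big\lceil \frac{w^3\Lambda}{r^2}\Big\rceil .$$

The first lemma supplies the hypergradient estimates. As in OBBO, each estimate takes logarithmically many inner steps, here on average.

**Lemma 4.1.** Under Assumptions A–C, one query at $\lambda$ yields $\widehat\nabla F_t(\lambda)$ with $\|\widehat\nabla F_t(\lambda)-\nabla F_t(\lambda)\|\le\varepsilon$. All queries together use at most $BT$ gradients of the $f_t$, and $O\big(BT\log(BT(2+S+H_{2,T}))\big)$ inner gradients and Hessian-vector products. The hidden constant depends on the problem constants and the initial inner error.

At the end of round $t$, all but one term of the next window sum have been estimated. Their sum is

$$a_t=\sum_{i=0}^{w-2}\widehat\nabla F_{t-i}(\lambda_{t-i}),$$

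where terms with nonpositive index are zero. LOBO chooses $\lambda_{t+1}$ by one of three steps.

**Leader step.** Take $\lambda^0\in\arg\min_u\{\langle a_t,u\rangle+w\psi(u)\}$. If $r=G$, return $\lambda^0$. Otherwise compute, for $j=0,\dots,B-2$,

$$\lambda^{j+1}=\arg\min_u\Big\{\langle a_t+\widehat\nabla F_t(\lambda^j),u\rangle+w\psi(u)+\tfrac L2\|u-\lambda^j\|^2\Big\},$$

and return the $\lambda^{j+1}$ for which $\|\lambda^{j+1}-\lambda^j\|$ is smallest.

**Rest step.** Return a fixed minimizer $\lambda^\circ$ of $\psi$.

**Damped step.** Return

$$\arg\min_u\Big\{\tfrac1w\langle a_t+\widehat\nabla F_t(\lambda_t),u\rangle+\psi(u)+\tfrac{Lw}2\|u-\lambda_t\|^2\Big\}.$$

> **Algorithm 1 (LOBO).** Play $\lambda_1=\lambda^\circ$. In every round $t$, store $\widehat\nabla F_t(\lambda_t)$ and choose $\lambda_{t+1}$ by one step of the following repeating cycle.
>
> 1. Take $N$ leader steps.
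> 2. Take $w$ rest steps.
> 3. Take damped steps while the sum of $(Lw)^2\|\lambda_{t+1}-\lambda_t\|^2$ over this phase stays at most $12w\Lambda$. If a step would exceed this budget, discard it and begin the next cycle in the same round.

LOBO is a $B$-query learner. It does not use $\alpha$, $\phi_t$, $V_{1,T}$ or $H_{2,T}$.

## 5 Bilevel Local Regret Minimization

### 5.1 LOBO Regret

We first separate optimization error from drift. Define the residual that $\lambda_{t+1}$ would have if $F_{t+1}$ were equal to $F_t$:

$$e_{t+1}=\operatorname{dist}\Big(0,\ \frac1w\Big[\nabla F_t(\lambda_{t+1})+\sum_{i=0}^{w-2}\nabla F_{t-i}(\lambda_{t-i})\Big]+\partial\psi(\lambda_{t+1})\Big).$$

**Lemma 5.1.** Under Assumptions A–E, every decision sequence satisfies, for $t\ge1$,

$$\rho^2\|\mathcal G_{t+1}\|^2\le4e_{t+1}^2+\frac8{w^2}\min\Big\{G^2,\ \Big(\frac{\rho w}\alpha+2L\Big)v_t\Big\}.$$

A leader step has $e_{t+1}\le2r/w$. A whole cycle contributes $O(w\Lambda)$ to $\sum_t e_t^2$, and it can end only after variation $\Lambda/L$ has occurred. These facts give the main upper bound.

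**Theorem 5.2.** Suppose Assumptions A–E hold and $1\le w\le T$. For every $\alpha>0$, LOBO satisfies

$$\rho^2BLR_w(T)\le424\min\Big\{\frac{r^2T}{w^2},\ w(\Lambda+LV_{1,T})\Big\}+\frac{G^2}{w^2}+\frac8{w^2}\min\Big\{G^2T,\ \Big(\frac{\rho w}\alpha+2L\Big)V_{1,T}\Big\}.$$

In particular, already for $B=1$ and for arbitrary drift,

$$BLR_w(T)\le\frac{433\,\ell_{f,0}^2(1+\kappa_g)^2}{\rho^2}\cdot\frac T{w^2}.$$

Since $r^2\le64\Lambda/B$, for fixed problem constants and fixed $\alpha$ the regret is $O(\mathcal R)$ whenever $V_{1,T}\le V$, where

$$\mathcal R:=\min\Big\{\frac T{Bw^2},\ w(1+V)\Big\}+\frac{\min\{T,1+wV\}}{w^2}.$$

The bound does not depend on the dimensions or on $S$.

### 5.2 Lower Bound

**Theorem 5.3.** There is an absolute constant $c>0$ with the following property. Let $w,B\ge1$, $T\ge3w$, $V\ge0$, $\alpha\in(0,1]$ and $\phi_t=\frac12\|\cdot\|^2$. There exist $\mathcal X$, $h$ and a distribution over sequences $(f_t,g_t)$, drawn before play begins, such that every $B$-query learner has

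$$\mathbb E\,BLR_w(T)\ge c\,\mathcal R .$$

Every sequence in the support satisfies Assumptions A–E with $\ell_{f,0}=\ell_{f,1}=\ell_{g,1}=\mu_g=Q=1$ and $\ell_{g,2}=0$, and has $V_{1,T}\le V$ and $H_{2,T}=0$.

Thus $\mathcal R$ is the minimax rate. Three cases are worth recording.

- For $B=1$ the rate is $\min\{T/w^2,\ w(1+V)\}$. At $w=1$ this recovers the rate of [4], whose lower bound is for linear-span algorithms.
- For $V\ge T/w$ the rate is $T/w^2$ for every $B$, so extra queries do not help.
- For $V=0$ and $T\ge Bw^3$ the rate is $w$. On a fixed objective, a longer window therefore increases the optimal regret.

## 6 Conclusions

We have determined the minimax bilevel local regret in the horizon, window length, query budget and variation. The rate is a worst case over domains and regularizers. The instance for its first term uses a nonzero $h$ and a domain whose dimension and diameter grow with the parameters, so narrower classes may admit smaller regret. We do not claim optimality in $\kappa_g$, and we do not treat stochastic oracles. Finally, this regret averages gradients taken at different points, and the leader step makes use of that. For large $w$, small regret does not certify that $\lambda_t$ is nearly stationary for $F_t+h$.

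## Appendix A. Notation and Preliminaries

We use three known results.

**Lemma A.1** ([15, Lemmas 2.1 and 2.2]; see also [1, Lemma A.7]). Suppose Assumptions A and B hold, and let

$$\widetilde\nabla f_t=\nabla_\lambda f_t-\nabla^2_{\lambda\beta}g_t\,(\nabla^2_{\beta\beta}g_t)^{-1}\nabla_\beta f_t .$$

Then $\nabla F_t(\lambda)=\widetilde\nabla f_t(\lambda,\widehat\beta_t(\lambda))$, so $\|\nabla F_t\|\le G$. There are constants $L=O(\kappa_g^3)$ and $M_f=O(\kappa_g^2)$ such that $\nabla F_t$ is $L$-Lipschitz and $\|\widetilde\nabla f_t(\lambda,\beta)-\nabla F_t(\lambda)\|\le M_f\|\beta-\widehat\beta_t(\lambda)\|$.

**Lemma A.2** ([16, Lemma 1]). The vector $\mathcal G=\mathcal G_{\mathcal X}(\lambda,q,\alpha)$ satisfies $\langle q,\mathcal G\rangle\ge\rho\|\mathcal G\|^2+(h(\lambda^+)-h(\lambda))/\alpha$.

**Lemma A.3** ([20, Theorem 10.9]). For $\phi=\frac12\|\cdot\|^2$, the norm $\|\mathcal G_{\mathcal X}(\lambda,q,\alpha)\|$ is nonincreasing in $\alpha$.

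## Appendix B. Proof of Main Results

### B.1 Upper Bound

**Proof of Lemma 4.1.** Starting from the last inner iterate, run gradient descent on $g_t(\lambda,\cdot)$ with step $1/\ell_{g,1}$ until $\|\nabla_\beta g_t\|\le\mu_g\varepsilon/(2M_f)$. By strong convexity and Lemma A.1, $\widetilde\nabla f_t$ is then within $\varepsilon/2$ of $\nabla F_t(\lambda)$.

Replace the inverse of $A=\nabla^2_{\beta\beta}g_t$ by $\ell_{g,1}^{-1}\sum_{j<K}(I-A/\ell_{g,1})^j$. This adds error at most $\kappa_g\ell_{f,0}(1-1/\kappa_g)^K$, which is at most $\varepsilon/2$ for $K=\lceil\kappa_g\log(2G/\varepsilon)\rceil$.

Each gradient step multiplies the squared distance to $\widehat\beta_t(\lambda)$ by at most $1-1/\kappa_g$. Except at the very first query, the initial distance is at most $\varepsilon/(2M_f)+\kappa_gS+\sqrt{H_{2,T}}$. Since $1/\varepsilon=O(T\sqrt B)$, the stated count follows. ∎

**Proof of Lemma 5.1.** Write $\lambda=\lambda_{t+1}$, $\mathcal G=\mathcal G_{t+1}$, $e=e_{t+1}$ and $\Delta=F_{t+1}-F_t$. Let $q$ be the window average in round $t+1$. For $\xi\in\partial\psi(\lambda)$ we have $h(\lambda^+)-h(\lambda)\ge-\alpha\langle\xi,\mathcal G\rangle$. Lemma A.2 therefore gives

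$$\rho\|\mathcal G\|^2\le\langle q+\xi,\mathcal G\rangle. \tag{1}$$

Choosing the $\xi$ that attains $e$, we get

$$\rho\|\mathcal G\|^2\le e\|\mathcal G\|+\tfrac1w\langle\nabla\Delta(\lambda),\mathcal G\rangle. \tag{2}$$

Since $\|\nabla\Delta\|\le2G$, this gives $\rho^2\|\mathcal G\|^2\le2e^2+8G^2/w^2$.

For the other bound, let $\tau=\min\{\alpha,\rho w/(2L)\}$. The point $\lambda-\tau\mathcal G$ lies between $\lambda$ and $\lambda^+$, hence in $\mathcal X$. Since $\nabla\Delta$ is $2L$-Lipschitz and $|\Delta|\le v_t$,

$$\langle\nabla\Delta(\lambda),\mathcal G\rangle\le 2v_t/\tau+L\tau\|\mathcal G\|^2 .$$

Insert this in (2) and use $e\|\mathcal G\|\le\frac\rho4\|\mathcal G\|^2+e^2/\rho$. The result is $\rho^2\|\mathcal G\|^2\le4e^2+8\rho v_t/(\tau w)$. Finally, $1/\tau\le1/\alpha+2L/(\rho w)$. ∎

The next lemma bounds the residual of each type of step.

**Lemma B.1.** A leader step has $e_{t+1}\le2r/w$. A rest step has $e_{t+1}\le G$. A damped step has $e_{t+1}\le2Lw\|\lambda_{t+1}-\lambda_t\|+\varepsilon$.

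*Proof.* The vector $a_t$ is within $(w-1)\varepsilon$ of the corresponding exact sum.

Consider a leader step. If $r=G$, then $-a_t/w\in\partial\psi(\lambda^0)$, so $we_{t+1}\le G+w\varepsilon\le2r$.

Otherwise let $\Psi=F_t+\langle a_t,\cdot\rangle+w\psi$ and $d^j=\lambda^{j+1}-\lambda^j$. The choice of $\lambda^0$ gives $\Psi(\lambda^0)-\min\Psi\le2Q$. Optimality of $\lambda^{j+1}$ and smoothness give

$$\Psi(\lambda^{j+1})-\Psi(\lambda^j)\le-\tfrac L2\|d^j\|^2+\varepsilon\|d^j\|\le-\tfrac L4\|d^j\|^2+\varepsilon^2/L .$$

The shortest step thus has $L^2\|d^j\|^2\le8LQ/(B-1)+4\varepsilon^2$, so $L\|d^j\|\le r/2+2\varepsilon$. Moreover $-a_t-\widehat\nabla F_t(\lambda^j)-Ld^j\in w\,\partial\psi(\lambda^{j+1})$. Hence

$$we_{t+1}\le2L\|d^j\|+w\varepsilon\le r+5w\varepsilon\le2r.$$

For a rest step, use $0\in\partial\psi(\lambda^\circ)$. For a damped step with $d=\lambda_{t+1}-\lambda_t$, we have $-(a_t+\widehat\nabla F_t(\lambda_t))/w-Lwd\in\partial\psi(\lambda_{t+1})$. Thus $e_{t+1}\le Lw\|d\|+L\|d\|/w+\varepsilon$. ∎

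We next show that every completed cycle uses up variation.

**Lemma B.2.** Suppose that phase 3 starts in round $t'$ and that its step is discarded in round $t''$. Then $V':=\sum_{s=t'-w+1}^{t''-1}v_s>\Lambda/L$.

*Proof.* In this proof $\lambda_{t''+1}$ denotes the discarded point. Put $d_t=\lambda_{t+1}-\lambda_t$. The rest steps give $\lambda_{t'-w+1}=\dots=\lambda_{t'}=\lambda^\circ$, so $d_t=0$ for $t'-w<t<t'$.

Let $\Phi_t=\frac1w\big(F_t+\sum_{i=0}^{w-2}F_{t-i}\big)$ and $\gamma_i=(w-1-i)/w$. Then $\sum_{i=1}^{w-2}\gamma_i\le(w-1)/2$ and

$$\Big\|\nabla\Phi_t(\lambda_t)-\frac{a_t+\widehat\nabla F_t(\lambda_t)}w\Big\|\le\varepsilon+\frac Lw\sum_{i=1}^{w-2}\|\lambda_t-\lambda_{t-i}\|\le\varepsilon+L\sum_{i=1}^{w-2}\gamma_i\|d_{t-i}\|.$$

Optimality of the damped step and smoothness of $\Phi_t$ give

$$(\Phi_t+\psi)(\lambda_{t+1})-(\Phi_t+\psi)(\lambda_t)\le-\Big(Lw-\frac L2\Big)\|d_t\|^2+\varepsilon\|d_t\|+\frac L2\sum_{i=1}^{w-2}\gamma_i\big(\|d_{t-i}\|^2+\|d_t\|^2\big).$$

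Sum over $t'\le t\le t''$, using $\varepsilon\|d_t\|\le\frac{Lw}4\|d_t\|^2+\frac{\varepsilon^2}{Lw}$. The right sides sum to at most $-\frac{Lw}4\sum\|d_t\|^2+\frac{T\varepsilon^2}{Lw}$.

The left sides sum to at least $-2Q-V'$. Indeed, $\lambda_{t'}$ minimizes $\psi$, $|\Phi_t|\le Q$, and $\sum_{t=t'}^{t''-1}\sup|\Phi_{t+1}-\Phi_t|\le V'$. Therefore

$$12w\Lambda<(Lw)^2\sum_{t=t'}^{t''}\|d_t\|^2\le4Lw(2Q+V')+4T\varepsilon^2\le8w\Lambda+4LwV'.\qquad∎$$

**Proof of Theorem 5.2.** By Lemma B.1, phases 2 and 3 of one cycle contribute at most $wG^2+96w\Lambda+2T\varepsilon^2\le98w\Lambda$ to $\sum_te_t^2$.

At most $T/N$ cycles reach phase 2, and all leader steps together contribute at most $4r^2T/w^2$. Hence $\sum_te_t^2\le102\,r^2T/w^2$.

Also $N\le2w^3\Lambda/r^2$, so phase 1 of one cycle contributes at most $8w\Lambda$. The index ranges in Lemma B.2 are disjoint for different cycles, so at most $1+LV_{1,T}/\Lambda$ cycles begin. Hence $\sum_te_t^2\le106\,w(\Lambda+LV_{1,T})$.

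In round 1, inequality (1) with $\xi=0$ gives $\rho\|\mathcal G_1\|\le G/w$. Summing Lemma 5.1 over the remaining rounds completes the proof. ∎

### B.2 Lower Bound

Take $g_t(\lambda,\beta)=\beta^2/2$ and $f_t(\lambda,\beta)=F_t(\lambda)$. A query then reveals only $F_t(\lambda)$ and $\nabla F_t(\lambda)$. By conditioning on its random seed, we may assume that the learner is deterministic. It suffices to treat the two terms of $\mathcal R$ separately. We start with the second.

**Lemma B.3.** Some admissible distribution forces expected regret at least $\min\{T,1+wV\}/(108w^2)$, for every $B$.

*Proof.* Let $\mathcal X=[-1/w,1/w]$, $h=0$ and $T'=\min\{T,1+\lfloor wV/2\rfloor\}$. Draw $P_1,\dots,P_{T'}$ independently and uniformly from $\{-\frac12,0,\frac12\}$, and put $P_t=0$ for $t\le0$. Set $F_t(\lambda)=(P_t-P_{t-1})\lambda$ for $t\le T'$, and $F_t=F_{T'}$ afterwards. Then $V_{1,T}\le2(T'-1)/w\le V$.

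For $t\le T'$ the window average is $(P_t-P_{t-w})/w$, and $P_t$ is independent of $(\lambda_t,P_{t-w})$. So with probability at least $1/9$ we have $P_{t-w}=0$, $|P_t|=\frac12$ and $P_t\lambda_t\ge0$. In that case the projection is inactive and $|\mathcal G_t|=1/(2w)$. Finally, $T'\ge\frac13\min\{T,1+wV\}$. ∎

The first term of $\mathcal R$ is at most $w^3$ times the second. We may therefore assume from now on that $w$ exceeds a large absolute constant. We work with $\alpha=1$ and rescale at the end.

The decision will have three blocks, $\lambda=(y,x,z)$. The block $y$ is a clock that advances about once every $w$ rounds unless the learner pays $\Omega(w)$. During each clock period, one coordinate of $x$ is driven through $\Omega(w)$ cells. Each cell poses a new search problem in $z$ that takes $\Omega(B)$ queries to solve.

#### The construction

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Define

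$$\sigma(a)=\int_0^a(1-\chi(u-1))\,du,\qquad\omega(a)=\chi(a+2)(1-\chi(a-4)),\qquad\theta(a)=2\int_{-\infty}^a\omega(u)\,du .$$

These functions have the following properties.

- $0\le\sigma'\le1$, with $\sigma'=1$ on $[0,1]$, and $0\le\sigma\le2$ on $[0,\infty)$.
- $\omega=1$ on $[-1,4]$, $\omega=0$ outside $(-2,5)$, and $|\omega'|\le2$.
- $0\le\theta\le14$ and $\theta'\ge0$, with $\theta'=2$ on $[-1,1]$.

Let $J=400B$ and $\delta=(600J)^{-1/2}$. For $\zeta\in\mathbb R^J$, with $\zeta_0:=\delta$, define the chain function

$$C(\zeta)=\delta^2\sum_{j=1}^J\chi(2\zeta_{j-1}/\delta-1)\,\theta(\zeta_j/\delta).$$

Then $0\le C\le1/40$ and $0\le\partial_jC\le58\delta$, so $\|\nabla C\|\le3$. The Hessian is tridiagonal, with entries bounded by an absolute constant. If $j\ge1$ is the first index with $\zeta_j<\delta$, then

$$\partial_jC(\zeta)-\zeta_j\ge\delta. \tag{3}$$

Indeed, either $\zeta_j<-\delta$, or $|\zeta_j|\le\delta$ and $\partial_jC\ge2\delta$.

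Fix $m\ge1$ and put $I=\lfloor w/40\rfloor$. Let $y=(y_1,\dots,y_{m+2})$ and $x=(x_0,\dots,x_{m+1})$. The vector $z$ has a separate block of $d$ coordinates for each $(k,i,j)\in[m]\times[I]\times[J]$, with $d$ chosen later. In each block, select one coordinate uniformly and independently, and call it the *label* of the block. Let $z^{k,i}\in\mathbb R^J$ list the entries of $z$ at the labels of $(k,i,1),\dots,(k,i,J)$. We call this chain $(k,i)$.

For $0\le k\le m$ define the gates $s_k$ and the terms $E_k$ by

$$s_k(y)=\chi(y_k-2)\Big[1-\chi\Big(\sum_{j>k}(y_j-1)_+^2\Big)\Big],\qquad E_k=\sigma(x_k)-\sigma(x_{k+1})+\sum_{i=1}^I\omega(x_k-8i)\,C(z^{k,i}).$$

For $k=0$, omit the factor $\chi(y_k-2)$ and the sum over $i$. Gates with other indices are zero. Set

$$U=\sum_{k=0}^ms_k(y)\,\big[y_{k+1}-100y_{k+2}+E_k\big],\qquad F=-U-100y_1 .$$

We check regularity on the set where $y\in[0,4]^{m+2}$ and $x\ge0$.

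- The sum inside a gate has a 2-Lipschitz gradient, whose norm is at most 2 wherever the sum is at most 1. So $\nabla s_k$ is bounded and Lipschitz with absolute constants, and $|\partial_{y_j}s_k|\le4$.
- A positive $s_k$ requires $y_j<2$ for all $j>k$, and also $y_k>2$ if $k\ge1$. So at most one gate is positive at any point. Likewise at most one $\omega(x_k-8i)$ is positive, and so $|E_k|\le3$.
- These factors are nonnegative and $C^1$, so their gradients vanish wherever they do.

A comparison of two points thus involves at most two terms of each sum. Hence there is an absolute constant $\Gamma\ge100$ that bounds the absolute values, gradient norms and gradient Lipschitz constants of both $U$ and $F$.

Put

$$R=\Gamma w,\qquad b=\lfloor w/200\rfloor,\qquad n=\lfloor b/(20\Gamma)\rfloor,$$

and assume that $w$ is large enough for $n\ge4\Gamma$. Define

$$\mathcal X=[0,4]^{m+2}\times[0,R]^{m+2}\times\{\|z\|\le R\},$$

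$$h=100y_1+\frac{4n}w\Big(\sum_jy_j+\sum_kx_k\Big)+\frac{\|x\|^2+\|z\|^2}{2w}.$$

Neither $\mathcal X$ nor $h$ depends on the labels.

An *epoch* consists of rounds $1,\dots,(m+1)w$ with $F_t=F$, preceded by a window of zero objectives. Let $u_j(t)=\partial_{y_j}U(\lambda_t)$ for $t\ge1$. For $t\le0$, put $u_1(t)=-100$ and let all other derivatives be zero. This convention accounts exactly for the terms $100y_1$ in $F$ and $h$.

Let $Y_j(t)$, $X_k(t)$ and $Z(t)$ be the sums of $u_j$, $\partial_{x_k}U$ and $\nabla_zU$ over rounds $t-w+1,\dots,t$. Solving the proximal problem block by block shows that the components of $\mathcal G_t$ are

$$y_j-\Pi_{[0,4]}\Big(y_j+\frac{Y_j-4n}w\Big),\qquad\min\Big\{x_k,\ \frac{x_k-X_k+4n}{w+1}\Big\},\qquad\frac{z-Z}{w+1}. \tag{4}$$

The constraints involving $R$ are inactive because $|X_k|\le R$ and $\|Z\|\le R$.

Call a round *good* if $\|\mathcal G_t\|\le n/w$, and *bad* otherwise. Rounds $t\le0$ count as good. By (4), in a good round $t\ge1$,

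$$Y_j\le n\Rightarrow y_j\le\tfrac1{100},\qquad Y_j\ge6n\Rightarrow y_j>3,\qquad X_k\le n\Rightarrow x_k\le1. \tag{5}$$

The next two lemmas hold for every choice of labels and every decision sequence that satisfies the following condition.

**(H)** The epoch has at most $n/(4\Gamma)$ bad rounds.

Under (H), consider a sum of one partial derivative over distinct rounds. Replacing the terms of the bad rounds and of one further round by any numbers in $[-\Gamma,\Gamma]$ changes this sum by at most $n/2+2\Gamma\le n$. We use this allowance of $n$ repeatedly.

#### The clock

Let $t_0=1$. For $k\ge1$, let $t_k$ be the first round of the epoch with $\max_{j\ge k}Y_j>n$, or $\infty$ if there is none. These times are nondecreasing. By (5), in a good round $1\le t<t_j$ no gate depends locally on $y_j$, so $u_j=s_{j-1}-100s_{j-2}$. Consequently, in good rounds,

$$u_j(t)\le1\ \text{ if }t<t_j,\qquad u_j(t)\le0\ \text{ if }t<t_{j-1}. \tag{6}$$

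Call a round *$k$-regular* if $s_k\equiv1$ near $\lambda_t$. In such a round $u_{k+1}=1$, $u_{k+2}=-100$, and all other $u_j$ vanish. Rounds $t\le0$ count as $(-1)$-regular.

**Lemma B.4.** Under (H), the following hold for $0\le k\le m$.

(a) $w-3b\le t_{k+1}-t_k\le w-b-1$.

(b) If $k\ge1$, then $Y_k(t)\ge6n$ for $t_k+n\le t\le t_{k+1}+n$.

(c) Every good round in $[t_k+n,t_{k+1})$ is $k$-regular.

*Proof.* By (5), a good round $1\le t<t_{k+1}$ is $k$-regular if $k=0$ or $Y_k(t)\ge6n$. So (c) follows from (b). We prove (a) and (b) by induction on $k$. The induction hypothesis, or the convention when $k=0$, shows that the good rounds among the $3b$ rounds before $t_k$ are $(k-1)$-regular. It also gives $t_k\le1+k(w-b-1)$, so no round used below lies beyond the epoch.

*Step 1: the next tick is not early.* Suppose $t=t_{k+1}<t_k+w-3b$. By (6), $Y_j(t)\le n$ for all $j\ge k+2$. The window at $t$ contains the $3b$ rounds before $t_k$, and the good ones among them have $u_{k+1}=-100$. Together with (6), this gives

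$$Y_{k+1}(t)\le w-300b+n\le n.$$

This contradicts the definition of $t_{k+1}$, and proves the lower bound in (a).

*Step 2: for $k\ge1$, coordinate $k$ switches on.* Since $t_k<t_{k+1}$, we have $Y_k(t_k)>n$. Let $t_k<t\le t_k+n$. By (a) for $k-1$, the departing round $t-w$ lies in $[t_{k-1}-3b,t_{k-1})$. If it is good, it is $(k-2)$-regular, so $u_k(t-w)=-100$.

If round $t$ is good, then $y_j\le1/100$ for $j>k$. When $k\ge2$ we also have $y_{k-1}>3$, by (b) for $k-1$. So only $s_{k-1}$ and $s_k$ can be nonzero near $\lambda_t$, and the brackets that multiply them in $U$ have absolute value at most 8. Hence $u_k(t)\ge-2\cdot4\cdot8=-64$. Summing over these $n$ rounds gives

$$Y_k(t_k+n)\ge n+36n-n=36n .$$

*Step 3: for $k\ge1$, it stays on.* Put $t^*=t_k+w-b-1$. We show that $Y_k(t)\ge6n$ for $t_k+n\le t\le\min\{t_{k+1}-1,t^*\}$, by induction on $t$. By this inner induction, the good rounds in $[t_k+n,t)$ are $k$-regular and have $u_k=0$.

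If $t<t_{k-1}+w$, all rounds that have left the window since time $t_k+n$ precede $t_{k-1}$. By (6), $Y_k(t)\ge36n-n$.

If $t\ge t_{k-1}+w$, the window starts after $t_{k-1}$. It contains the $b$ rounds before $t_k$, and the good ones among them have $u_k=1$. Its other good rounds before $t$ have $u_k\in\{0,1\}$, except for the at most $2n$ rounds in $[t_{k-1},t_{k-1}+n)\cup[t_k,t_k+n)$. Thus

$$Y_k(t)\ge b-2\Gamma n-n\ge17\Gamma n. \tag{7}$$

*Step 4: the next tick occurs.* Let $k\ge0$ and suppose $t_{k+1}>t^*=t_k+w-b-1$. Then all good rounds in $[t_k+n,t^*]$ are $k$-regular. The window at $t^*$ is $[t_k-b,t^*]$, so

$$Y_{k+1}(t^*)\ge-100b-\Gamma n+(w-b-n)-n>n.$$

This is a contradiction, and (a) follows.

For $k\ge1$, part (a) gives $t_{k+1}-1\ge t_{k-1}+w$, so (7) holds at $t_{k+1}-1$. The next $n+1$ rounds lower $Y_k$ by at most $2\Gamma(n+1)\le4\Gamma n$. This completes (b). ∎

#### The sweep

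The next lemma shows that the clock drives the window sum $X_k$ through all $I$ cells.

**Lemma B.5.** Under (H), there are distinct *marked* rounds $t_{k,i}$, for $(k,i)\in[m]\times[I]$, with the following property. If $t_{k,i}$ is good and its decision has an entry of $z^{k,i}$ below $\delta$, then $\|\mathcal G_{t_{k,i}}\|\ge\delta/(w+1)$.

*Proof.* Fix $k\in[m]$. We have

$$\partial_{x_k}U=s_k\Big(\sigma'(x_k)+\sum_i\omega'(x_k-8i)C(z^{k,i})\Big)-s_{k-1}\sigma'(x_k).$$

This has absolute value at most $21/20$, so $X_k$ changes by less than 3 per round.

In good rounds before $t_k$, the derivative is nonpositive. Thus $X_k\le n$ before $t_k$, and by (5) the derivative equals $-1$ in the good rounds of $[t_{k-1}+n,t_k)$. In the good rounds of $[t_k+n,t_{k+1})$ it is at least $-1/20$, and it equals 1 if $X_k\le n$.

For $t_k\le t\le t_k+w/3$, the window contains the $\lfloor w/2\rfloor$ rounds before $t_k$, all of which lie in $[t_{k-1}+n,t_k)$. Hence

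$$X_k(t)\le\tfrac{21}{20}(w/3+1)-\lfloor w/2\rfloor+n<0 .$$

So the derivative equals 1 in the good rounds of $[t_k+n,t_k+w/3]$. The window at $t_{k+1}-1$ contains all these rounds and at most $3b$ rounds before $t_k$. Therefore

$$X_k(t_{k+1}-1)\ge(w/3-n)-w/20-\tfrac{21}{20}(3b+n)-n\ge w/5+4n .$$

Let $t_{k,i}$ be the first round after $t_k+n$ with $X_k-4n\ge8i$. Since $8I\le w/5$, this round precedes $t_{k+1}$. In it, $X_k-4n\in[8i,8i+3]$, so the marked rounds are distinct.

Suppose that $t_{k,i}$ is good. If $|x_k-X_k+4n|\ge1$, the $x_k$ component in (4) has absolute value at least $1/(w+1)$. Otherwise $x_k\in[8i-1,8i+4]$, so $s_k\,\omega(x_k-8i)=1$. All $z$-derivatives of $U$ are nonnegative everywhere. Hence, on the labels of chain $(k,i)$, the vector $Z$ is at least $\nabla C(z^{k,i})$ coordinatewise. Now (3) and (4) give the claim. ∎

#### The regret of one epoch

It remains to show that the learner cannot solve most chains in time.

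**Lemma B.6.** Suppose $(m+1)w\le T$ and $d\ge8(B+1)TR^2/\delta^2$. Every $B$-query learner has expected regret at least $c_1\min\{w,\ m/(Bw)\}$ in an epoch, where $c_1>0$ is absolute.

*Proof.* Say that a point *touches* chain $(k,i)$ if $s_k(y)\omega(x_k-8i)>0$. A point touches at most one chain, and the other chains affect neither $F$ nor $\nabla F$ there.

Consider a simulated oracle. When a query touches a chain, the oracle discloses the next label of that chain, if any remain. It then answers using only the terms of $C$ whose labels are all disclosed. Call a query or a decision *lucky* if its $z$ exceeds $\delta/2$ at a label that was undisclosed when the point was chosen.

For a query that is not lucky, each omitted term has $\zeta_{j-1}\le\delta/2$, so it vanishes together with its gradient. Thus the simulated and real runs coincide if the simulated run has no lucky point.

In the simulated run, each undisclosed label is uniform on its block given the history. A point of $\mathcal X$ has at most $4R^2/\delta^2$ entries of $z$ above $\delta/2$. It is therefore lucky with conditional probability at most $4R^2/(\delta^2d)$. There are at most $(B+1)T$ points, so with probability at least $1/2$ none is lucky. We work on this event.

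If (H) fails, the regret is at least $\frac n{4\Gamma}(n/w)^2=\Omega(w)$.

Suppose that (H) holds. The epoch has at most $2Bmw$ queries, so at most $2Bmw/J=mw/200$ chains are ever fully disclosed. On every other chain, every decision has an entry at most $\delta/2$. There are $mI\ge mw/50$ marked rounds, and at most $w/200$ of them are bad. By Lemma B.5 the regret is at least

$$\frac{mw}{100}\cdot\frac{\delta^2}{(w+1)^2}=\Omega\Big(\frac m{Bw}\Big).\qquad∎$$

**Proof of Theorem 5.3.** Let

$$P=\min\Big\{1+\Big\lfloor \frac V2\Big\rfloor,\ \Big\lfloor \frac T{3w}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac T{Pw}\Big\rfloor-2 .$$

Since $T/(Pw)\ge3$, we have $m\ge\max\{1,T/(4Pw)\}$.

Run $P$ epochs with independent labels, separated by $w$ rounds with $F_t=0$. They fit in the horizon because $P(m+2)w\le T$. Keep the last objective through round $T+1$. Lemma B.6 applies to each epoch conditionally on the past. The expected regret is therefore at least

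$$c_1\min\Big\{Pw,\ \frac T{4Bw^2}\Big\}\ge\frac{c_1}6\min\Big\{w(1+V),\ \frac T{Bw^2}\Big\},$$

where we used $Pw\ge\min\{w(1+V)/3,\ T/6\}$.

Finally, divide every $F_t$ and $h$ by $\Gamma$. The assumptions now hold with the stated constants, and $V_{1,T}\le2(P-1)\le V$. The rescaled gradient mapping with step $\alpha$ equals $1/\Gamma$ times the original mapping with step $\alpha/\Gamma\le1$. By Lemma A.3, the lower bound decreases by a factor of at most $\Gamma^2$.

Choosing this distribution or that of Lemma B.3, according to which term of $\mathcal R$ is larger, proves the theorem. ∎

## Appendix C. Bilevel Local Regret Comparison

The table lists results for regrets that average hypergradients at past decisions. Problem constants are suppressed.

| Result | Setting | Hypergradients per round | Regret |
|---|---|---|---|
| SOBOW [3] | Euclidean, $h=0$ | 1 | $O(T/w+V_{1,T}+H_{2,T})$ |
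| OBBO [1] | Bregman, convex $h$ | 1 | $O(T/w+V_{1,T}+H_{2,T})$ |
| AOBO [4] | Euclidean, $h=0$, $w=1$ | 1 | $O(1+V_{1,T})$ |
| LOBO (Theorem 5.2) | Bregman, convex $h$ | 1 | $O(\min\{T/w^2,\ w(1+V_{1,T})\})$ |
| LOBO (Theorem 5.2) | Bregman, convex $h$ | $B$ | $O(\mathcal R)$ |
| Any learner (Theorem 5.3) | Euclidean, convex $h$ | $B$ | $\Omega(\mathcal R)$ |
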